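# Under Uncertain Inertia, the Damping Bound for Coordinated Frequency Control in Linear MTDC Models Is NP-Hard to Improve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreasson et al. (2015) share frequency reserves over a multi-terminal HVDC (MTDC) grid by letting the converters emulate an AC network. For a linear model with resistive lines, and emulated couplings proportional to the line conductances, they prove stability for all inertias if a damping gain $\gamma$ exceeds $\gamma_0=k_\phi/(4V^{\rm nom})$. We show that lowering this bound by using the data of the actual grid is intractable in the worst case. For any fixed $\epsilon,\delta\in(0,1)$, it is NP-hard to distinguish two kinds of systems. Those of the first kind are stable for all $\gamma\ge0$ and all positive inertias. Those of the second kind are unstable, at every $\gamma\le(1-\epsilon)\gamma_0$, for some inertias within a fraction $\delta$ of nominal. The result holds for radial grids. It also holds for grids of bounded degree whose components come from a finite catalogue depending only on $\epsilon$ and $\delta$. In both cases the constructed grids have strongly nonuniform parameters.

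## 1. Introduction

An MTDC grid lets asynchronous AC areas draw on each other's generation reserves. The line resistances, capacitances and controller gains of such a system are known to its operator. The inertia of each area is less certain, since it changes whenever machines are connected or disconnected. A controller should therefore be tuned for a range of inertias.

Dai et al. (2010) study a consensus controller in which one terminal is reserved for voltage control. Andreasson et al. (2015) let all terminals take part, by giving each converter a virtual phase angle damped by a gain $\gamma$. They prove stability for $\gamma>\gamma_0$, whatever the inertias and local gains. The journal version (Andreasson et al., 2017) uses the same bound for multi-machine areas. The damping has a cost, since at finite gains the frequencies are restored for all loads only if $\gamma=0$. The simulation in the 2015 paper indeed uses $\gamma=0$, with stability checked numerically. Other sufficient conditions are given by Watson and Lestas (2018) for hybrid AC/DC networks, and by Pates and Mallada (2016) and Hallinan and Lestas (2026) for AC networks. Converse passivity theorems (Khong and van der Schaft, 2017) give necessary conditions, but for uncertainty that ranges over all passive systems.

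Since $\gamma_0$ ignores almost all the data, one may expect a computation on the actual grid to do much better. Robustness analysis for arbitrary matrices is NP-hard (Poljak and Rohn, 1993; Nemirovskii, 1993; Braatz et al., 1994). Coxson and DeMarco (1994) prove hardness of approximation, and Fu (1997) excludes every approximation factor for the real structured singular value. Static output feedback stabilization has recently been proved NP-hard as well (Löfberg, 2026; Ahmadi et al., 2026). These reductions are free to choose the system matrices. They do not cover a prescribed physical network in which only the inertias vary, and they do not locate the point at which a given design bound becomes hard to improve.

We locate that point for the linear MTDC model, and it is exactly $\gamma_0$. Above $\gamma_0$, every system is stable. For any fixed fraction of $\gamma_0$ below one, unless P = NP, no sound polynomial-time test certifies even all those systems that need no damping at all. This remains true if the inertias are known to within any fixed tolerance. The hardness does not depend on dense graphs or on parameters that grow with the network.

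Section 2 states the model and the problem. Section 3 constructs the hard systems and proves the main result, Theorem 8. Section 4 illustrates the two building blocks, and Section 5 discusses the scope of the result.

## 2. Model and problem setup

### 2.1 Notation

We write $\mathrm j$ for the imaginary unit, $1_n$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Superscripts $T$, $*$ and $\dagger$ denote transpose, conjugate transpose and pseudoinverse. For real $\Omega$, let $\langle\Omega\rangle=\sqrt{1+\Omega^2}$. All graphs are undirected. A *formula* is a conjunction of clauses, each a disjunction of three literals on distinct variables. Every variable occurs in some clause.

### 2.2 Model

We use the model of Andreasson et al. (2015). Each of $n\ge2$ terminals connects one AC area to the DC grid. The frequency and voltage deviations obey

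$$
\operatorname{diag}(m)\,\dot{\hat\omega}=P^{\rm gen}+P^m-P,\qquad
C\dot V=-\mathcal L_RV+P/V^{\rm nom}. \tag{1}
$$

Here $m$ contains the inertias, $P^m$ the loads and $P$ the converter injections. The Laplacian $\mathcal L_R$ has the line conductances as weights. The generation and converter controllers are

$$
\begin{aligned}
P^{\rm gen}&=-K^{\rm droop}\hat\omega-K^V(K^\omega)^{-1}K^{\rm I}\eta, &
\dot\eta&=K^{\rm I}\hat\omega-\mathcal L_\eta\eta,\\
P&=K^\omega\hat\omega-K^VV+\mathcal L_\phi\phi, &
\dot\phi&=(K^V)^{-1}K^\omega\hat\omega-\gamma\phi .
\end{aligned}\tag{2}
$$

The capacitance matrix $C$ and the four gain matrices are diagonal and positive, and $\gamma\ge0$.

**Assumption 1.** $\mathcal L_R$ and $\mathcal L_\eta$ are Laplacians of connected graphs, and $\mathcal L_\phi=k_\phi\mathcal L_R$ with $k_\phi>0$.

A *system* is a choice of all parameters other than $m$ and $\gamma$ that satisfies Assumption 1. The mean of $\phi$ affects no other state, so we take $\phi$ modulo $1_n$. Let $A(m,\gamma)$ be the resulting closed-loop matrix. Theorem 1 of Andreasson et al. (2015) states that

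$$
A(m,\gamma)\ \text{is Hurwitz for all } m>0 \text{ and all }\gamma>\gamma_0:=\frac{k_\phi}{4V^{\rm nom}}. \tag{3}
$$

Fix $\epsilon,\delta\in(0,1)$, and let all nominal inertias equal one.

**Definition.** A system is *unconditionally stable* if $A(m,\gamma)$ is Hurwitz for all $m>0$ and all $\gamma\ge0$. It is *critical* if for every $\gamma\in[0,(1-\epsilon)\gamma_0]$ there is an $m\in[1-\delta,1+\delta]^n$ for which $A(m,\gamma)$ has an eigenvalue with positive real part.

**Problem 1.** Given a system with rational data that is either unconditionally stable or critical, decide which is the case.

**Remark 1.** For the first kind of system the damping in (3) is unnecessary. For the second kind nearly all of it is needed. Any method that estimates the required damping with nontrivial accuracy must tell them apart.

## 3. Hardness of reducing the damping

### 3.1 Frequency-domain description

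Our systems have $V^{\rm nom}=k_\phi=1$, so $\gamma_0=1/4$. Put $a_i=K_i^\omega/K_i^V$ and $w_i=a_i\hat\omega_i$. Define diagonal matrices by

$$
J_i=m_i/a_i,\qquad D_i=K_i^{\rm droop}/a_i,\qquad B_i=K_i^{\rm I}/a_i,\qquad K_i=K_i^V .
$$

With $G=\mathcal L_R$ and $L=\mathcal L_\eta$, the unforced closed loop is

$$
\begin{aligned}
J\dot w&=-Dw-B\eta-P, & \dot\eta&=Bw-L\eta, & \dot\phi&=w-\gamma\phi,\\
C\dot V&=-GV+P, & P&=K(w-V)+G\phi .
\end{aligned}\tag{4}
$$

Let $h=1/(s+\gamma)$, $Z=sC+G$ and $X=X(s)=(Z+K)^{-1}$. Define

$$
H(s)=ZX(K+hG),\qquad T(s)=sJ+D+B(sI+L)^{-1}B+H(s).
$$

Since $ZX=I-KX$ and $X(0)-X=sXCX(0)$, we have

$$
H=hW+R,\qquad W=GX(0)G\ge0,\qquad R=ZXK+hs\,KXCX(0)G. \tag{5}
$$

**Lemma 1.** *Let $m>0$ and $\gamma\ge0$.*

1. *Zero is not an eigenvalue of $A(m,\gamma)$.*
2. *A number $s\ne0$ with $\operatorname{Re}s\ge0$ is an eigenvalue if and only if $T(s)$ is singular.*
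3. *For $s=\mathrm j\Omega\neq0$, $w\in\mathbb C^n$ and $\eta=(sI+L)^{-1}Bw$,*
$$
\operatorname{Re}w^*Tw=w^*Dw+\eta^*L\eta+\operatorname{Re}w^*Hw,\qquad
\operatorname{Re}w^*Hw\ge-\frac{w^*Gw}{4\Omega^2}.
$$

*Proof.* Consider an equilibrium of (4). If $\gamma=0$, then $w$ is a multiple of $1_n$ and $1_n^TBw=0$, so $w=0$. If $\gamma>0$, then $P=H(0)w$, where $H(0)=W/\gamma+K-K(G+K)^{-1}K\ge0$. Hence $0=w^TDw+\eta^TL\eta+w^TP$ again gives $w=0$.

It follows that $\eta$ is a multiple of $1_n$. Summing the entries of $-B\eta=P=GV$ gives $\eta=P=0$, so $V$ is a multiple of $1_n$. Summing the entries of $KV=G\phi$ gives $V=0$ and $G\phi=0$. This proves part 1.

For $s$ as in part 2, the eigenvalue equations determine $\eta=(sI+L)^{-1}Bw$, $\phi=hw$ modulo $1_n$, $V=X(K+hG)w$ and $P=Hw$. The remaining equation is $T(s)w=0$.

The identity in part 3 follows from $Bw=(sI+L)\eta$. For the inequality, use $P=ZV=K(w-V)+hGw$ to obtain

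$$
\operatorname{Re}w^*P=(w-V)^*K(w-V)+(\operatorname{Re}h)\,w^*Gw+V^*GV-\operatorname{Re}(hV^*Gw).
$$

The last two terms sum to at least $-|h|^2w^*Gw/4$. ∎

**Remark 2.** The same steps explain why a small $\gamma$ is wanted. If $\gamma=0$, the equilibrium has $w=0$ for every constant load. If $\gamma>0$, then $w=0$ forces $P=0$, which is possible only when $P^m$ is a multiple of $B1_n$.

### 3.2 Grid structure

It helps to read (4) mechanically. The $J_i$ are masses, the DC lines are dampers, and a tightly connected cluster of integrators $\eta_i$ is a spring. We use pairs of terminals that can supply energy to an oscillation when $\gamma<1/4$. They are attached to a network that dissipates more energy than they supply, unless the signs of the oscillation nearly satisfy a given formula.

The network exploits one fact: the force on an oscillating mass has the same phase as its acceleration, whatever the mass is. The next lemma expresses a clause by finitely many such phase conditions. Let

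$$
\mathcal K=\{(p,q)\in\mathbb C^2:\ q\bar p\in[0,\infty)\}.
$$

Call $z=(z_0,z_1,z_2,z_3)$ *good* if it is one of the seven vectors $(1,\pm1,\pm1,\pm1)$ other than $(1,-1,-1,-1)$. Call $z\in\mathbb C^4$ *bad* if $\operatorname{Re}(z_i\bar z_0)\le0$ for $i=1,2,3$.

**Lemma 2.** *There are $\mu>0$ and a finite set $\mathcal T$ of pairs $(p,q)$ of linear forms on $\mathbb C^4$, with rational coefficients of modulus at most $1/3$, such that:*

1. *$p(z)\ne0$ and $|q(z)/p(z)-1|<\delta$ for every good $z$ and every pair;*
2. *for every bad $z$, some pair has $\operatorname{dist}\big((p(z),q(z)),\mathcal K\big)\ge\mu\|z\|$.*

*Proof.* Fix a bad unit vector $z$. We choose real forms $f,f'$, with $f$ nonzero at all good vectors, and set $p=f-\theta f'$ and $q=f+\theta f'$. Property 1 then holds for small $\theta>0$.

Suppose first that $z$ is a complex multiple of a real vector. Being bad, it is not a multiple of a good vector. We can therefore take $f(z)=0$ and $f'(z)\ne0$, which gives $q(z)\overline{p(z)}<0$. Otherwise $\operatorname{Re}z$ and $\operatorname{Im}z$ are linearly independent, and we can take $f(z)\ne0$ and $f'(z)=\mathrm jf(z)$. Then $q(z)\overline{p(z)}=|f(z)|^2(1+\mathrm j\theta)^2$ is not real.

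In both cases $(p(z),q(z))$ lies outside the closed cone $\mathcal K$. This fact and property 1 survive a small perturbation of the forms and a common scaling, so the coefficients can be made rational and small. The pair also works on a neighbourhood of $z$. The bad unit vectors form a compact set, so finitely many pairs suffice. The largest of their distances to $\mathcal K$ has a positive minimum $\mu$ on that set. Homogeneity completes the proof. ∎

We call the pairs in $\mathcal T$ *tests*. Fix positive integers $\Theta,\Lambda,c$ and a rational $d>0$ such that

$$
\begin{gathered}
\Theta^{-1}\le|p(z)|,\ |q(z)-2p(z)|\le\Theta\quad\text{for all tests and all good }z,\\
\frac{4|\mathcal T|\Theta^2}{\Lambda^2}\le\frac\delta2,\qquad
c\ge\frac{30}{\epsilon},\qquad
d\,\Theta^2(28|\mathcal T|+6)\le\frac{\epsilon}{48}.
\end{gathered}\tag{6}
$$

These constants depend only on $\epsilon$ and $\delta$. Let $\beta$ be a large integer, specified in (9), and put

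$$
g=\beta^6,\qquad \tau=g^{-4}.
$$

We now build a system from a formula with $N$ clauses.

**Groups and blocks.** There is a reference group $0$, and a group for each variable. For each clause and each test there are three further groups $u,r,y$. We call $y$ an *absorber*, after the tuned vibration absorber (Den Hartog, 1956).

Given numbers $x_v$ indexed by the groups, a clause on the variables $v_1,v_2,v_3$ has the vector $z=(x_0,\pm x_{v_1},\pm x_{v_2},\pm x_{v_3})$, with a minus sign for each negated literal. Each clause and each test define three *blocks* $k$. A block has a support $S_k$ and a linear form $e_k(x)=\sum_{v\in S_k}e_{kv}x_v$:

| Block | $S_k$ | $2e_k(x)$ |
|---|---|---|
| first | $\{0,v_1,v_2,v_3,u\}$ | $x_u-p(z)$ |
| second | $\{0,v_1,v_2,v_3,r\}$ | $x_r-q(z)+2p(z)$ |
| third | $\{u,r,y\}$ | $x_y-x_u$ |

Note that $|e_{kv}|\le1/2$. Let $l_k=|S_k|$ and $\sigma_k(x)=\sum_{v\in S_k}x_v$. Numbering the three blocks $1,2,3$, we have

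$$
x_y=p(z)+2e_1+2e_3,\qquad \sigma_3=q(z)+4e_1+2e_2+2e_3. \tag{7}
$$

**Terminals.** There are $n=(28|\mathcal T|+6)N$ terminals:

- For each block $k$ and each $v\in S_k$, group $v$ receives two terminals $(k,v,\pm)$, with $B_i=\beta(1\pm e_{kv})$.
- Each clause places one *anchor*, with $B_i=\beta\Lambda$, in each of the groups $0,v_1,v_2,v_3$ and in each of its groups $u$ and $r$.
- Each clause has a *port* in group $0$, with $B_i=1/\beta$. It also has a *soft* terminal, with $B_i=\beta$, which belongs to no group.

Soft terminals have $K_i=\tau$ and $C_i=c$. All others have $K_i=1/\tau$ and $C_i=\tau$. We take $D=dI$.

Let group $v$ contain $n_v$ terminals, of which $\alpha_v$ are anchors. Put

$$
J_i^0=\begin{cases}\beta^2/2&\text{at soft terminals},\\ \beta^2/3&\text{in absorbers},\\ \beta^2\Lambda^2\alpha_v/n_v&\text{in any other group }v.\end{cases}
$$

In the last case $\alpha_v/n_v$ is $1/5$, $1/(4|\mathcal T|+1)$ or $1/(4|\mathcal T|+2)$. Setting $a_i=1/J_i^0$ determines all the gains in (2), and gives $J_i=m_iJ_i^0$.

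**DC lines.** On each group, place an unweighted graph of degree at most $\Delta$ whose second Laplacian eigenvalue is at least $\nu\in(0,1]$. Let $G_0$ be the Laplacian of the union of these graphs. Let $\Pi$ be the orthogonal projection that averages over each group and keeps the soft entries. Then

$$
G_0\Pi=0,\qquad G_0\ge\nu(I-\Pi).
$$

Let $G_1$ be the Laplacian of unit lines joining each port to its soft terminal. The main DC lines have Laplacian $gG_0+G_1$.

**Communication links.** Within block $k$, join two terminals with weight $(2g-1)/(2l_k)$ if their signs agree, and with weight $1/(2l_k)$ otherwise. Join each port to its soft terminal with weight $g/2$.

The resulting Laplacian $\bar L$ has eigenvalues $0$, $1$ and $g$. The projection $E_0$ onto its kernel averages over each block and each port–soft pair, and keeps the anchor entries. The eigenspace for $1$, with projection $E_1$, is spanned by the sign vectors of the blocks. Hence, if $x=\Pi x$ has group values $x_v$,

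$$
(E_0Bx)_{(k,v,\pm)}=\beta\sigma_k(x)/l_k,\qquad (E_1Bx)_{(k,v,\pm)}=\pm\beta e_k(x)/l_k. \tag{8}
$$

Finally, in each of the two graphs, join the components in a row by edges of weight $\tau$. If the two graphs are to coincide, also give each one the edges it lacks from the other, with weight $\tau$. This defines $G$ and $L$, and Assumption 1 holds with $\mathcal L_\phi=G$. All degrees are bounded in terms of $\Delta$.

**Size of $\beta$.** Given $\rho\in(0,1]$, take

$$
\beta=\lceil\beta_0/(\rho\nu)\rceil, \tag{9}
$$

where $\beta_0$ is a sufficiently large integer depending only on $\epsilon,\delta,\Delta$. Below, $O(\cdot)$ bounds a norm, with a constant that depends only on $\epsilon,\delta,\Delta$. In particular, the constants do not depend on the formula, $\beta$, $\gamma$ or $\Omega$. We have

$$
B=O(\beta),\qquad G=gG_0+G_1+O(\tau),\qquad L=\bar L+O(\tau),\qquad L\ge\bar L,\qquad g\nu\ge\beta^5 .
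$$

### 3.3 Stability analysis

We first simplify the DC side. Let $t=1/(1+cs)$. Let $R_1$ be the matrix that acts on each pair (port, soft terminal) as

$$
(1-t)\begin{bmatrix}1-h&h\\0&0\end{bmatrix}
$$

and is zero elsewhere.

**Lemma 3.** *For $\gamma\ge0$ and $s=\mathrm j\Omega$ with $0<\Omega\le g$,*

$$
W=G_1+O(1/g),\qquad R=gG_0+R_1+O(1/g).
$$

*Proof.* List the soft terminals last. Let $U$ be the zero–one matrix whose columns select the corresponding ports, so that

$$
G_1=\begin{bmatrix}UU^T&-U\\-U^T&I\end{bmatrix}.
$$

For $0\le\Omega\le g$,

$$
(Z+K)\begin{bmatrix}\tau I&0\\0&I\end{bmatrix}=\begin{bmatrix}I&-U\\0&I/t\end{bmatrix}+O(\tau g).
$$

Since $|t|\le1$, the leading term has an inverse of norm at most $2$. Inverting gives

$$
X=\begin{bmatrix}0&0\\0&tI\end{bmatrix}+O(\tau g),\qquad
KX=(XK)^T=\begin{bmatrix}I&tU\\0&0\end{bmatrix}+O(\tau g).
$$

Both $Z$ and $G$ are $O(g)$. Therefore

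$$
ZXK=gG_0+\begin{bmatrix}(1-t)UU^T&0\\0&0\end{bmatrix}+O(\tau g^2),\qquad
X(0)G=\begin{bmatrix}0&0\\-U^T&I\end{bmatrix}+O(\tau g^2).
$$

Substitute these in (5), and use $|hs|\le1$, $cst=1-t$ and $\tau g^3=1/g$. ∎

The next lemma bounds the energy that the system can supply by the motion of the reference group.

**Lemma 4.** *Let $m>0$, $\gamma\ge0$ and $s=\mathrm j\Omega$ with $0<\Omega\le g$. For $w\in\mathbb C^n$, let $x_0$ be its mean over group $0$, and put*

$$
\eta=(sI+L)^{-1}Bw,\qquad \mathcal E=\|w\|^2+g\,w^*G_0w+\eta^*L\eta .
$$

*Then*

$$
\operatorname{Re}w^*T(s)w\ge\frac d4\,\mathcal E-\frac{2c^2N|x_0|^2}{d\langle\Omega\rangle^2}.
$$

*Proof.* We have $\operatorname{Re}(1-t)\ge0$ and $|(1-t)h|\le c|t|\le c/\langle\Omega\rangle$. A port $i$ and its soft terminal $i'$ thus contribute to $\operatorname{Re}w^*R_1w$ at least

$$
-\frac{c}{\langle\Omega\rangle}|w_i||w_{i'}-w_i|\ \ge\ -\frac d2\big(|w_i|^2+|w_{i'}|^2\big)-\frac{c^2|w_i|^2}{d\langle\Omega\rangle^2}.
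$$

The sum of $|w_i|^2$ over the ports is at most $2N|x_0|^2+2w^*G_0w/\nu$. The term $hW$ in (5) has a positive semidefinite Hermitian part. For large $\beta_0$, we have $2c^2/(d\nu)\le g/2$, and the error in the formula for $R$ in Lemma 3 is at most $d/4$. The claim now follows from the identity in Lemma 1. ∎

**Proposition 5.** *If every assignment violates at least $\rho N$ clauses, the system is unconditionally stable.*

*Proof.* Fix $m>0$. The eigenvalues of $A(m,\gamma)$ are continuous in $\gamma$, and by (3) they are stable for $\gamma>1/4$. By Lemma 1 and conjugate symmetry, it suffices to show that $T(s)w=0$ implies $w=0$ whenever $\gamma\ge0$ and $s=\mathrm j\Omega$ with $\Omega>0$.

For $\Omega>g$, this follows from part 3 of Lemma 1, since $\|G\|/(4g^2)<d$. Let $\Omega\le g$, take $\eta$ and $\mathcal E$ as in Lemma 4, and set

$$
x=\Pi w,\qquad \Xi=\langle\Omega\rangle\sqrt{\mathcal E}/\beta .
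$$

The definition of $\mathcal E$ gives

$$
\|w-x\|\le\sqrt{\mathcal E/(g\nu)}\le\Xi,\qquad \|\eta-E_0\eta\|^2\le\eta^*\bar L\eta\le\mathcal E,
$$

and $\|(L-\bar L)\eta\|^2\le\|L-\bar L\|\,\eta^*(L-\bar L)\eta\le\mathcal E$. Hence $(sI+\bar L)\eta=Bx+O(\beta\Xi)$. Applying $E_1$ and $E_0$ yields

$$
E_1Bx=O(\beta\Xi),\qquad s\eta=E_0Bx+O(\beta\Xi). \tag{10}
$$

By (8), the first relation says that

$$
\sum_k|e_k(x)|^2=O(\Xi^2). \tag{11}
$$

Next multiply $T(s)w=0$ by $s$. Lemma 3, the bound $|hs|\le1$ and (10) give

$$
\Omega^2Jw=BE_0Bx+s(gG_0+hG_1+R_1)w+O(\beta^2\Xi). \tag{12}
$$

An absorber $y$ consists of two terminals $\pm$ of a single block $k$. Add the two corresponding entries of (12). The middle term on the right disappears, and the first becomes $2\beta^2\sigma_k(x)/3$. Define

$$
\tilde p=\frac{J_+w_++J_-w_-}{J_++J_-},\qquad
\tilde q=\frac{3\Omega^2(J_++J_-)}{2\beta^2}\,\tilde p .
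$$

Then $(\tilde p,\tilde q)\in\mathcal K$, whatever the inertias are. By (12), the sum of $|\tilde q-\sigma_k(x)|^2$ over all absorbers is $O(\Xi^2)$. So is the sum of $|\tilde p-x_y|^2$, because $\tilde p$ is a convex combination of $w_+$ and $w_-$. Together with (7) and (11), this gives

$$
\sum_{\rm clauses}\ \sum_{\rm tests}\operatorname{dist}\big((p(z),q(z)),\mathcal K\big)^2=O(\Xi^2). \tag{13}
$$

Declare variable $v$ true if $\operatorname{Re}(x_v\bar x_0)>0$, and false otherwise. At least $\rho N$ clauses are violated, and the vector $z$ of each violated clause is bad. Lemma 2 and (13) imply $\rho N|x_0|^2=O(\Xi^2)$. Lemma 4 then gives

$$
\mathcal E=O\!\left(\frac{N|x_0|^2}{\langle\Omega\rangle^2}\right)=O\!\left(\frac{\mathcal E}{\rho\beta^2}\right).
$$

None of these constants depends on $m$. For large $\beta_0$ we conclude that $\mathcal E=0$, so $w=0$. ∎

### 3.4 Instability analysis

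Now fix $\gamma\in[0,(1-\epsilon)/4]$, and evaluate $h$, $t$ and $R_1$ at $s=\mathrm j$. A port–soft pair will be described by

$$
Q=\begin{bmatrix}1-t+th&-th-\mathrm j/2\\-h-\mathrm j/2&h+d+\mathrm j\xi\end{bmatrix},\qquad
Y(\xi)=Q_{11}-\frac{Q_{12}Q_{21}}{Q_{22}} .
$$

The real parameter $\xi$ adjusts the inertia of the soft terminal, and $Y$ is the admittance seen at the port.

**Lemma 6.** *There are $0\le\xi_-<\xi_+\le3$ with $\operatorname{Re}Y(\xi_-)\le-\epsilon/4$ and $\operatorname{Re}Y(\xi_+)\ge1/2$. Moreover, $|Y(\xi)|\le1/d$ for all real $\xi$.*

*Proof.* We have $|h|\le1$, $|t|\le1/c$ and $|Q_{11}-1|\le2/c$. Direct multiplication gives

$$
Q_{12}Q_{21}=\frac{(1+\mathrm j\gamma)(1-2\mathrm jth)}{4(1-\mathrm j\gamma)},
$$

so $|Q_{12}Q_{21}|\le0.3$. Let $\kappa=\operatorname{Re}Q_{22}=d+\gamma/(1+\gamma^2)$. At $\xi_-=\kappa\gamma+1/(1+\gamma^2)$ we have $Q_{22}=\kappa(1+\mathrm j\gamma)$, and therefore

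$$
Y(\xi_-)=Q_{11}-\frac{(1+\mathrm j\gamma)(1-2\mathrm jth)}{4\gamma+4d(1+\gamma^2)}. \tag{14}
$$

By (6), the denominator is at most $1-\epsilon/2$. The numerator has real part at least $1-3/c$. Thus

$$
\operatorname{Re}Y(\xi_-)\le1+\frac2c-\Big(1-\frac3c\Big)\Big(1+\frac\epsilon2\Big)\le-\frac\epsilon4 .
$$

At $\xi_+=\xi_-+1$ we have $|Q_{22}|\ge1$, so $\operatorname{Re}Y\ge1-2/c-0.3\ge1/2$. Finally, $|Q_{22}|\ge d$ gives $|Y|\le2+0.3/d\le1/d$. ∎

**Proposition 7.** *If the formula is satisfiable, the system is critical. The unstable eigenvalue can be taken to be $\lambda+\mathrm j$, where $\lambda>0$ depends only on $\epsilon,\delta,\Delta,\beta$.*

*Proof.* We choose inertias with two free parameters, reduce the eigenvalue equation to a scalar equation, and solve it by a sign argument.

*Choice of inertias.* Set $x_0=1$, and let $x_v=\pm1$ encode a satisfying assignment. Every clause vector $z$ is then good. Set $x_u=x_y=p(z)$ and $x_r=q(z)-2p(z)$. All forms $e_k(x)$ vanish, and $\Theta^{-1}\le|x_v|\le\Theta$ for every group. Give each terminal of group $v$ the value

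$$
J_i=\frac{\beta^2}{n_v}\Big(\Lambda^2\alpha_v+\sum_{k:\,v\in S_k}\frac{2\sigma_k(x)}{l_kx_v}\Big). \tag{15}
$$

At each port, add $\chi+\beta^{-2}/2$ to this value. At each soft terminal, set $J_i=\beta^2/2+\xi$. The parameters range over the rectangle $\xi_-\le\xi\le\xi_+$, $|\chi|\le2/d$.

In an absorber, (15) gives $m_i=q(z)/p(z)$. Any other group lies in at most $2|\mathcal T|\alpha_v$ blocks, so there (6) and (15) give $|m_i-1|\le\delta/2$. The adjustments at ports and soft terminals change $m_i$ by $O(\beta^{-2})$. Hence $m\in[1-\delta,1+\delta]^n$ throughout the rectangle.

*Approximate null vectors.* On the segment $\mathrm j+[0,1]$ we have $|h|\le1$, $\|(sI+L)^{-1}\|\le1$ and $\|X\|\le1/\tau$. The derivative of $T$ on this segment is thus bounded in terms of $\epsilon,\delta,\Delta,\beta$. Choose $\lambda>0$, depending only on these, so that $\|T(\lambda+\mathrm j)-T(\mathrm j)\|\le1/\beta$. From now on write $T=T(\lambda+\mathrm j)$. By Lemma 3 and the spectral decomposition of $\bar L$,

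$$
T=gG_0+T_1+O(1/\beta),
$$

where

$$
T_1=\mathrm jJ+dI-\mathrm jBE_0B+\frac{BE_1B}{1+\mathrm j}+hG_1+R_1=O(\beta^2).
$$

Let $x$, $x'$ and $x^\circ$ be the vectors equal to $x_v$ on each group $v$, with soft entries $-Q_{21}/Q_{22}$, $-Q_{12}/Q_{22}$ and $0$, respectively. All three are $O(\sqrt N)$. Let $\psi$ equal $1/n_0$ on group $0$ and zero elsewhere.

We have $E_1Bx=0$, and the soft entries of $T_1x$ vanish. In the sum of $T_1x$ over a group, (8) shows that the values (15) cancel the contributions of blocks and anchors to $BE_0Bx$. What remains is $dn_vx_v$, together with the amount

$$
\Phi_0=Y(\xi)+\mathrm j\chi
$$

for each port. The same calculation applies to $T_1^Tx'$, with $Q$ transposed. Therefore

$$
\Pi T_1x=\Pi T_1^Tx'=N\Phi_0\psi+dx^\circ .
$$

Put $\hat x=x-(gG_0)^\dagger T_1x$ and $\hat x'=x'-(gG_0)^\dagger T_1^Tx'$. The corrections are $O(\sqrt N/\beta^3)$ and have zero group means. Since $gG_0\hat x=-(I-\Pi)T_1x$, and likewise for $\hat x'$, we obtain

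$$
T\hat x=N\Phi_0\psi+f,\qquad T^T\hat x'=N\Phi_0\psi+f',\qquad \psi^T\hat x=\psi^T\hat x'=1. \tag{16}
$$

Both $f$ and $f'$ are of the form $dx^\circ+O(\sqrt N/\beta)$.

*An exact null vector.* If $\psi^T\zeta=0$, Lemma 4 and the choice of $\lambda$ give

$$
\operatorname{Re}\zeta^*T\zeta\ge\Big(\frac d4-\frac1\beta\Big)\|\zeta\|^2\ge\frac d5\|\zeta\|^2 .
$$

The compression of $T$ to $\psi^\perp$ is thus invertible. There are unique $\zeta\in\psi^\perp$ and $\Phi\in\mathbb C$, both continuous in $(\xi,\chi)$, such that

$$
T(\hat x+\zeta)=N\Phi\psi . \tag{17}
$$

Multiplying (17) by $\zeta^*$ gives $\zeta^*T\zeta=-\zeta^*f$, so $\|\zeta\|\le5\|f\|/d$. Multiplying it by $\hat x'^T$ and using (16) gives $N(\Phi-\Phi_0)=\hat x'^Tf+f'^T\zeta$. Since $\|x^\circ\|^2\le\Theta^2n$, it follows from (6) that

$$
|\Phi-\Phi_0|\le\frac{6d\|x^\circ\|^2}{N}+O(1/\beta)\le\frac\epsilon8+O(1/\beta)<\frac\epsilon4 .
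$$

By Lemma 6, $\operatorname{Re}\Phi$ is negative on the side $\xi=\xi_-$ of the rectangle and positive on the side $\xi=\xi_+$. Likewise, $\operatorname{Im}\Phi$ is negative on $\chi=-2/d$ and positive on $\chi=2/d$. A continuous map with these signs on opposite sides has a zero, by the Poincaré–Miranda theorem (Kulpa, 1997). At that zero, $\hat x+\zeta$ is a null vector of $T$, and it is nonzero because $\psi^T(\hat x+\zeta)=1$. By Lemma 1, $\lambda+\mathrm j$ is an eigenvalue of $A(m,\gamma)$. ∎

### 3.5 Main result

It remains to choose $\rho$ and the graphs on the groups. We use two published results.

- **PCP theorem** (Arora et al., 1998). There are a constant $\rho_0>0$ and a polynomial-time map between formulas with the following properties. Satisfiable formulas remain satisfiable. Unsatisfiable formulas become formulas in which every assignment violates at least a fraction $\rho_0$ of the clauses.
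- **Expanders** (see Dinur, 2007, Section 2). There are constants $\Delta_0,\nu_0>0$ with the following property. On any number of vertices, at least two, one can construct in polynomial time a graph of degree at most $\Delta_0$ whose second Laplacian eigenvalue is at least $\nu_0$.

Using expanders to tie together the copies of a variable is an idea of Papadimitriou and Yannakakis (1991).

**Theorem 8.** *Fix $\epsilon,\delta\in(0,1)$. There is a polynomial-time map that takes satisfiable formulas to critical systems and unsatisfiable formulas to unconditionally stable systems. Thus Problem 1 is NP-hard. Either one of the following restrictions can be imposed.*

**(a)** *The DC grid and the communication graphs have the same edges, and their degree is bounded by an absolute constant. All parameters belong to a finite set of positive rationals depending only on $\epsilon$ and $\delta$. In the critical case, the unstable eigenvalue has real part at least $\lambda(\epsilon,\delta)>0$, independently of $n$.*

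**(b)** *The DC grid is a tree of degree at most three, and the graph of $\mathcal L_\eta$ has bounded degree. Every parameter is a ratio of positive integers bounded by a polynomial in $n$.*

*Proof.* For (a), first apply the PCP map. Use the construction with $\rho=\rho_0$, with expanders on the groups, and with coinciding graphs. Then $\beta$ in (9) depends only on $\epsilon$ and $\delta$, and so does the list of parameter values in Section 3.2. Propositions 5 and 7 give the claim.

For (b), use the original formula with $\rho=1/N$. Place a path on each group, so that $\Delta=2$ and $\nu=n^{-2}$ are admissible. Join these paths end to end by the lines of conductance $\tau$. The DC grid is then a single path with the soft terminals attached as leaves. Since $\beta=O(n^3)$, all parameters have the stated size. Propositions 5 and 7 apply again. ∎

We now state what this means for tuning. Let $\mathcal M$ be either $[1-\delta,1+\delta]^n$ or $(0,\infty)^n$. Call $\gamma$ *safe* if $A(m,\gamma)$ is Hurwitz for all $m\in\mathcal M$, and let $\gamma^*$ be the infimum of the safe values. By (3), $0\le\gamma^*\le\gamma_0$.

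**Corollary 9.** *Fix $\epsilon,\delta\in(0,1)$, and consider the systems of either class in Theorem 8.*

1. *Unless P = NP, no polynomial-time algorithm always returns a safe $\gamma$ and returns $\gamma\le(1-\epsilon)\gamma_0$ for every unconditionally stable system.*
2. *Unless P = NP, no polynomial-time algorithm always estimates $\gamma^*/\gamma_0$ with error less than $(1-\epsilon)/2$.*
3. *Unless NP = coNP, no sound class of certificates, of polynomial length and checkable in polynomial time, proves for every unconditionally stable system that some $\gamma\le(1-\epsilon)\gamma_0$ is safe.*

*Proof.* An unconditionally stable system has $\gamma^*=0$. A critical system has no safe value in $[0,(1-\epsilon)\gamma_0]$. An algorithm as in part 1 or 2 would therefore solve Problem 1. Certificates as in part 3, combined with Theorem 8, would place unsatisfiability in NP. ∎

**Remark 3.** Parts 1 and 2 are tight. Every $\gamma>\gamma_0$ is safe, and the constant estimate $1/2$ has error at most $1/2$. Part 3 covers Lyapunov, multiplier and sum-of-squares certificates of polynomial bit size that can be verified in polynomial time, however long it takes to find them.

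## 4. Examples

Two hand calculations illustrate the components. They are not used in the proofs.

Consider first a port–soft pair in the limit $c\to\infty$. Equation (14) becomes

$$
\operatorname{Re}Y(\xi_-)=1-\frac1{4\gamma+4d(1+\gamma^2)} .
$$

For $d=0.01$, this gives the following values.

| $\gamma$ | $0$ | $0.1$ | $0.2$ | $0.25$ |
|---|---|---|---|---|
| $\operatorname{Re}Y(\xi_-)$ | $-24$ | $-1.27$ | $-0.19$ | $0.04$ |

A negative value means that the pair supplies energy. As $d\to0$, the sign change moves to $\gamma_0=1/4$.

Consider next the test $p=(z_1-0.01z_0)/3$, $q=(z_1+0.01z_0)/3$. For $z_0=1$, the pair $(p,q)$ lies in $\mathcal K$ exactly when $z_1$ is real and $|z_1|\ge0.01$. The two truth values $z_1=\pm1$ correspond to absorber inertias $101/99$ and $99/101$. A change of about two percent from nominal thus selects a truth value, while no positive inertia admits $|z_1|<0.01$. Lemma 2 combines many such narrow exclusions. This is why the unstable case needs only a small range of inertias, while the stable case allows all of them.

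## 5. Discussion and Conclusions

We have shown that, for the linear model (1)–(2) under Assumption 1, the bound $k_\phi/(4V^{\rm nom})$ is an exact computational threshold. Above it, stability holds for all inertias. Any fixed fraction below it, robust stability is NP-hard to decide, even if every parameter other than the inertias is known and the inertias lie in a narrow fixed range.

This is a worst-case result over networks of growing size. It does not prevent a numerical test from certifying a smaller damping for a particular grid. The catalogue in Theorem 8(a) is independent of the network size, but it spans many orders of magnitude and is not meant to describe existing equipment. We have not determined whether the hardness persists for uniform controller gains, as used in the simulation of Andreasson et al. (2015), or when restrictions (a) and (b) are imposed together.
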